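# Exact Context Length for Prediction in Linear Dynamical Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many past observations are needed to predict a linear dynamical system nearly as well as the Kalman filter, which uses all of them. For systems with $d$ hidden states, restricting the predictor to the last $n\ge d$ observations multiplies the mean squared error by a factor whose worst-case value is exactly $(n+d)!\,(n-d)!/(n!)^2$. The context length needed for a factor $1+\varepsilon\le2$ is therefore $d^2/\log(1+\varepsilon)$, to within one sample, with no dependence on stability margins, noise levels or the number of outputs. The proof solves an extremal problem for moving-average processes by averaging over all stable autoregressive filters. It also shows that the largest leverage score of a $d$-sparse Fourier signal is exactly $d^2$. For logarithmic loss we obtain the exact worst case with one output, and its order with any number of outputs.

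## I. Introduction

The *context length* of a sequence predictor is the number of recent observations it is allowed to use. Sharan, Kakade, Liang and Valiant [1] asked how long the context must be to compete with an ideal predictor that sees the whole past. They showed that if the mutual information between past and future is at most $I$, then a context of length $I/\varepsilon$ gives average excess logarithmic loss at most $\varepsilon$. For hidden Markov models with $k$ states this yields $(\log k)/\varepsilon$, which has the right order and does not depend on the mixing time.

We consider the same question for linear dynamical systems, where the ideal predictor is the Kalman filter. The mutual information is then unbounded even with one hidden state, so the theorem of [1] gives no uniform guarantee. Existing analyses of windowed predictors instead truncate the impulse response of the Kalman filter [2–4]. The window they need grows without bound as the poles of the filter approach the unit circle. Rashidinejad, Jiao and Russell [5] identify this *long forecast memory* as the obstacle for windowed methods, and avoid it by using features of the entire past when the poles are real. These results leave open whether one context length serves all systems of a given order and, if so, what that length is.

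Let $N(d,\varepsilon)$ be the least $n$ such that every system with $d$ hidden states has a predictor of context length $n$ whose mean squared error, at every time $t\ge n$, is at most $1+\varepsilon$ times that of the steady-state Kalman filter. As in [1], the predictor may depend on the system and need not be linear. For $n\ge d\ge1$, put

$$
R_d(n)=\frac{(n+d)!\,(n-d)!}{(n!)^2}=\prod_{j=0}^{d-1}\frac{n+1+j}{n-j}. \tag{1}
$$

We will show that $R_d(n)$ is the supremum, over all such systems, of the best error ratio attainable with context length $n$, and that the supremum is infinite for $n<d$. Consequently

$$
N(d,\varepsilon)=\min\{n\ge d: R_d(n)\le1+\varepsilon\}, \tag{2}
$$

and, for $0<\varepsilon\le1$,

$$
\left|N(d,\varepsilon)-\frac{d^2}{\log(1+\varepsilon)}\right|<1. \tag{3}
$$

Logarithms are natural. For a polynomial $f(z)=\sum_k f_kz^k$ we write

$$
\|f\|^2=\sum_k|f_k|^2=\frac1{2\pi}\int_{-\pi}^{\pi}|f(e^{i\omega})|^2\,d\omega .
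$$

If $f$ is regarded as having degree $k$, possibly with a vanishing leading coefficient, its *reversal* is $f^*(z)=z^k\overline{f(1/\bar z)}$. Reversal is multiplicative and preserves the modulus on the unit circle.

## II. Linear dynamical systems

A linear dynamical system of order $d$ has states $x_t\in\mathbb R^d$, outputs $y_t\in\mathbb R^p$ and observed inputs $u_t$, related by

$$
x_{t+1}=Ax_t+Bu_t+w_t,\qquad y_t=Cx_t+v_t. \tag{4}
$$

The sequences $w_t$ and $v_t$ are independent Gaussian white noises, and the covariance of $v_t$ is positive definite. We assume that $(A,C)$ is detectable, but not that $A$ is stable. The algebraic Riccati equation then has a positive semidefinite solution whose gain $K$ places all eigenvalues of $F=A-KC$ in the *closed* unit disc [6]. The steady-state Kalman predictor is

$$
s_{t+1}=Fs_t+Ky_t+Bu_t,\qquad \hat y_t=Cs_t. \tag{5}
$$

As in [5], we take the initial state to be centred Gaussian with the Riccati solution as its covariance, and set $s_0=0$. The *innovations* $e_t=y_t-\hat y_t$ are then uncorrelated, with mean zero and a common covariance $V$. Our upper bound on squared error uses only this property and the location of the eigenvalues of $F$. It therefore applies to any predictor of the form (5) with these two properties, whether or not the noise is Gaussian.

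### A. Finite-window predictors

Let $\beta_1,\dots,\beta_d$ be the eigenvalues of $F$, and let

$$
b(z)=\det(I-zF)=\prod_{j=1}^d(1-\beta_jz),\qquad |\beta_j|\le1. \tag{6}
$$

We eliminate the remote past with the Cayley–Hamilton theorem, a device also used for prediction in [7]. Take a real polynomial $q$ of degree at most $n-d$ with $q(0)=1$, and put $P=bq$. Then $z^nP(1/z)$ is a multiple of the characteristic polynomial of $F$, so

$$
\sum_{k=0}^nP_kF^{n-k}=0 .
$$

By (5), for $0\le k\le n$ the state $s_{t-k}$ equals $F^{n-k}s_{t-n}$ plus a linear function of the outputs and inputs at times $t-n,\dots,t-1$. Hence $s_{t-n}$ cancels from $\sum_kP_ks_{t-k}$. Since $P_0=1$, it follows that

$$
\sum_{k=0}^nP_ke_{t-k}=y_t-\tilde y_t, \tag{7}
$$

where $\tilde y_t$ is a fixed linear function of the last $n$ outputs and inputs. Because the innovations are uncorrelated, the error covariance of $\tilde y_t$ is exactly $\|P\|^2V$.

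The best predictor of this kind has error covariance $E_nV$, where

$$
E_n=\min\{\|bq\|^2:\ \deg q\le n-d,\ q(0)=1\}. \tag{8}
$$

We may allow complex $q$ in (8), since for real $b$, taking real parts of the coefficients of $q$ cannot increase $\|bq\|$.

### B. Polynomials with prescribed zeros

The order of magnitude of (8) can be obtained from a classical construction. Halász [8] found polynomials that equal $1$ at the origin, vanish at $1$, and barely exceed $1$ in modulus on the unit disc. In the sharp form of Lachance, Saff and Varga [9], for each $k\ge1$ there is a polynomial $\theta$ of degree at most $k$ with

$$
\theta(0)=1,\qquad\theta(1)=0,\qquad \max_{|z|\le1}|\theta(z)|=H_k:=\Big(\cos\frac{\pi}{2k+2}\Big)^{-(k+1)}. \tag{9}
$$

Taking $k=\lfloor n/d\rfloor$ and $P(z)=\prod_j\theta(\beta_jz)$ gives $\log E_n\le 2d\log H_k$, which is asymptotic to $\pi^2d^2/(4n)$ as $n/d\to\infty$. Related estimates for zeros on the unit circle are given by Totik and Varjú [10] and, in the setting of adaptive denoising, by Harchaoui, Juditsky, Nemirovski and Ostrovskii [11].

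This construction gives each zero a separate share of the window, and it loses a constant factor in the context length. To find the exact value we treat the zeros together.

## III. Moving-average processes

The quantity $E_n$ is the error of the best linear predictor, from $n-d$ past values, of the moving-average process with spectral density $|b|^2$. Throughout this section $\beta_1,\dots,\beta_d$ are arbitrary points of the closed unit disc, $b$ is the product in (6), and $m=n-d\ge0$.

### A. Partial autocorrelation

Give the polynomials the inner product $\langle f,g\rangle_b=\langle bf,bg\rangle$. Let $\mathcal M$ be the span of $z,\dots,z^m$, and let $\phi$ and $\psi$ be the components of $1$ and $z^{m+1}$ orthogonal to $\mathcal M$. By definition, $\|\phi\|_b^2=E_n$. Reversal in degree $m+1$ is a conjugate-linear isometry that preserves $\mathcal M$ and exchanges $1$ with $z^{m+1}$, so $\|\psi\|_b^2=E_n$ as well.

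The magnitude of the partial autocorrelation at lag $m+1$ is

$$
\kappa_n=|\langle\phi,\psi\rangle_b|/E_n .
$$

Removing from $\phi$ its component along $\psi$ gives the Durbin–Levinson relation

$$
E_{n+1}=E_n(1-\kappa_n^2). \tag{10}
$$

Now choose $\zeta$ with $|\zeta|=1$ so that $\langle\phi,\zeta\psi\rangle_b$ is real and nonnegative. Then $\|\phi+\zeta\psi\|_b^2=2E_n(1+\kappa_n)$. Any polynomial $G$ of degree $m+1$ with constant coefficient $1$ and leading coefficient $\zeta$ differs from $\phi+\zeta\psi$ by an element of $\mathcal M$. By orthogonality, every such $G$ satisfies

$$
\|bG\|^2\ge2E_n(1+\kappa_n). \tag{11}
$$

### B. Norms on the unit disc

We obtain a good choice of $G$ from a second minimisation, posed on the open unit disc $\mathbb D$. Let $dA$ denote planar Lebesgue measure divided by $\pi$, so that

$$
\int_{\mathbb D}|f|^2\,dA=\sum_k\frac{|f_k|^2}{k+1}.
$$

Define

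$$
h_m=\min\Big\{\int_{\mathbb D}|bg|^2\,dA:\ g\text{ monic of degree }m\Big\}, \tag{12}
$$

and let $g$ attain the minimum.

Regarding $b$ as having degree $d$, we have $b^*(z)=\prod_j(z-\bar\beta_j)$. The identity

$$
|1-\beta z|^2-|z-\bar\beta|^2=(1-|\beta|^2)(1-|z|^2) \tag{13}
$$

shows that $|b^*|\le|b|$ on $\mathbb D$. The polynomials $f=bg$ and $\tilde f=b^*g$ therefore satisfy

$$
\sum_{k=0}^n\frac{|f_k|^2}{k+1}=h_m,\qquad \sum_{k=0}^n\frac{|\tilde f_k|^2}{k+1}\le h_m. \tag{14}
$$

Take $G=g^*+\zeta zg$, which has constant coefficient $1$ and leading coefficient $\zeta$. Since $bg^*$ is the reversal of $\tilde f$ in degree $n$, the coefficient of $z^k$ in $bG$ is

$$
\overline{\tilde f_{n-k}}+\zeta f_{k-1},\qquad 0\le k\le n+1,
$$

where $f_{-1}=\tilde f_{-1}=0$. By the Cauchy–Schwarz inequality, its squared modulus is at most

$$
(n+1)\left(\frac{|\tilde f_{n-k}|^2}{n+1-k}+\frac{|f_{k-1}|^2}{k}\right),
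$$

with the absent term omitted when $k=0$ or $k=n+1$. Summing over $k$ and using (14) gives $\|bG\|^2\le2(n+1)h_m$. Together with (11), this yields

$$
E_n(1+\kappa_n)\le(n+1)h_m. \tag{15}
$$

### C. Averaging over autoregressive filters

The advantage of $h_m$ is that it can be written as an average of quantities that are easy to bound. The numbers $h_0,h_1,\dots$ are the squared norms of the monic orthogonal polynomials for the measure $|b|^2dA$ on $\mathbb D$. Thus $Z_m=h_0\cdots h_{m-1}$, with $Z_0=1$, is the Gram determinant of $1,z,\dots,z^{m-1}$. Andréief's identity for Gram determinants gives

$$
Z_m=\frac1{m!}\int_{\mathbb D^m}\prod_{i<j}|z_i-z_j|^2\prod_{i=1}^m|b(z_i)|^2\,dA(z_1)\cdots dA(z_m). \tag{16}
$$

We change variables from the points $z_i$ to the coefficients of

$$
\Phi(z)=\prod_{i=1}^m(z-z_i)=z^m+\sum_{k=0}^{m-1}c_kz^k .
$$

The image is the set $\Omega_m$ of monic polynomials of degree $m$ with all zeros in $\mathbb D$, that is, the stable complex autoregressive filters of order $m$. The map is $m!$-to-one outside a null set. It is holomorphic, with complex Jacobian equal up to sign to the Vandermonde determinant, so its real Jacobian is the first product in (16). For the second product, $\Phi^*(z)=\prod_i(1-\bar z_iz)$ gives

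$$
\prod_{i=1}^m|b(z_i)|^2=\prod_{i,j}|1-\beta_jz_i|^2=\prod_{j=1}^d|\Phi^*(\bar\beta_j)|^2=:W(\Phi).
$$

Writing $d\Phi=dA(c_0)\cdots dA(c_{m-1})$, we obtain

$$
Z_m=\int_{\Omega_m}W(\Phi)\,d\Phi. \tag{17}
$$

This also holds for $m=0$, when $\Omega_0$ is the single point $\Phi=1$.

To compare $Z_{m+1}$ with $Z_m$, we separate out the last reflection coefficient. This parametrisation is standard: see Barndorff-Nielsen and Schou [12] for real autoregressions, and Killip and Kozhan [13], who use the complex version to describe truncated random unitary matrices. We verify the facts we need. For $\Phi\in\Omega_m$ and $\alpha\in\mathbb D$, set

$$
\Psi=z\Phi+\alpha\Phi^*,\qquad\text{so that}\qquad\Psi^*=\Phi^*+\bar\alpha z\Phi. \tag{18}
$$

Since $|\Phi^*|=|\Phi|>0$ on the unit circle, Rouché's theorem gives $\Psi\in\Omega_{m+1}$. Conversely, for $\Psi\in\Omega_{m+1}$, the unique solution of (18) is

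$$
\alpha=\Psi(0),\qquad z\Phi=\frac{\Psi-\alpha\Psi^*}{1-|\alpha|^2}.
$$

Here $|\alpha|<1$, and $\Phi\in\Omega_m$ by Rouché's theorem again. Thus (18) is a smooth bijection from $\Omega_m\times\mathbb D$ onto $\Omega_{m+1}$.

In coordinates, $\Psi_0=\alpha$ and $\Psi_{k+1}=c_k+\alpha\bar c_{m-1-k}$ for $0\le k<m$. For fixed $\alpha\ne0$, the latter map is $I+|\alpha|J$, where $J$ is a conjugate-linear involution of $\mathbb C^m$. Multiplication by $i$ exchanges the $+1$ and $-1$ eigenspaces of $J$, so each has real dimension $m$. The real Jacobian of (18) is therefore $(1-|\alpha|^2)^m$.

The second formula in (18) gives

$$
W(\Psi)=W(\Phi)\prod_{j=1}^d|1+\bar\alpha\gamma_j|^2,\qquad \gamma_j=\frac{\bar\beta_j\,\Phi(\bar\beta_j)}{\Phi^*(\bar\beta_j)}.
$$

The polynomial $\Phi^*$ has no zeros in the closed disc, and $|\Phi|\le|\Phi^*|$ there by (13). Hence $|\gamma_j|\le1$. Let $S_r(\gamma)$ be the $r$th elementary symmetric function of $\gamma_1,\dots,\gamma_d$. Expanding the product in powers of $\bar\alpha$ and integrating in polar coordinates gives

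$$
\int_{\mathbb D}(1-|\alpha|^2)^m\prod_{j=1}^d|1+\bar\alpha\gamma_j|^2\,dA(\alpha)
=\sum_{r=0}^d|S_r(\gamma)|^2\frac{r!\,m!}{(m+r+1)!}. \tag{19}
$$

By (17), $h_m=Z_{m+1}/Z_m$ is the average of (19) under the probability measure $W(\Phi)\,d\Phi/Z_m$. For every $\Phi$ we have $|S_r(\gamma)|\le\binom dr$, so Vandermonde's convolution gives

$$
\begin{aligned}
h_m&\le\sum_{r=0}^d\binom dr^2\frac{r!\,m!}{(m+r+1)!}\\
&=\frac{m!\,d!}{(m+d+1)!}\sum_{r=0}^d\binom dr\binom{m+d+1}{d-r}
=\frac{m!\,(m+2d+1)!}{\big((m+d+1)!\big)^2}.
\end{aligned} \tag{20}
$$

### D. Prediction error

Substituting (20) into (15), with $m=n-d$, we find that for every $n\ge d$,

$$
E_n(1+\kappa_n)\le R_d(n)\Big(1+\frac d{n+1}\Big). \tag{21}
$$

It remains to remove the last factor. From (1),

$$
R_d(n+1)=R_d(n)\Big(1-\frac{d^2}{(n+1)^2}\Big), \tag{22}
$$

which has the same form as (10).

Suppose that $E_n\ge cR_d(n)$ for some $n\ge d$ and some $c>1$. Then (21) forces $\kappa_n<d/(n+1)$, and comparing (10) with (22) gives $E_{n+1}\ge cR_d(n+1)$. By induction, $E_k\ge cR_d(k)$ for all $k\ge n$. But (21) also gives $E_k/R_d(k)\le1+d/(k+1)$, which is less than $c$ for large $k$. This contradiction proves that, for all $\beta_1,\dots,\beta_d$ in the closed unit disc,

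$$
\boxed{\,E_n\le R_d(n)=\frac{(n+d)!\,(n-d)!}{(n!)^2}\qquad(n\ge d).\,} \tag{23}
$$

Returning to (7), every system of order $d$ has a linear predictor of context length $n$ for which

$$
\mathbb E\big[(y_t-\tilde y_t)(y_t-\tilde y_t)^\top\big]\preceq R_d(n)\,V\qquad(t\ge n). \tag{24}
$$

The guarantee thus holds simultaneously for every linear combination of the outputs.

## IV. Examples

We first show that (23) and (24) cannot be improved, which determines the context length. We then apply (23) to two other families.

### A. Polynomial trends in noise

Take $b(z)=(1-z)^d$ and let $\nu_t=(1,t,\dots,t^{d-1})^\top$. A polynomial $P$ of degree at most $n$ is divisible by $b$ exactly when $\sum_kP_k\nu_{n-k}=0$. Put $\Gamma_n=\sum_{t=0}^{n-1}\nu_t\nu_t^\top$. The minimum-norm solution of this constraint with $P_0=1$ gives

$$
E_n=1+\nu_n^\top\Gamma_n^{-1}\nu_n=\frac{\det\Gamma_{n+1}}{\det\Gamma_n}.
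$$

The determinant of $\Gamma_n$ is the product of the squared norms of the first $d$ monic orthogonal polynomials for counting measure on $\{0,\dots,n-1\}$. These are the discrete Chebyshev polynomials, and the one of degree $j$ has squared norm [14, §2.8]

$$
\frac1{(2j+1)\binom{2j}{j}^2}\cdot\frac{(n+j)!}{(n-j-1)!}.
$$

Increasing $n$ by one multiplies this by $(n+1+j)/(n-j)$. Hence equality holds in (23):

$$
\min\{\|P\|^2:\ \deg P\le n,\ P(0)=1,\ (1-z)^d\mid P\}=R_d(n). \tag{25}
$$

We now approach this value with stable systems and unrestricted predictors. Let $L$ be the lag operator, let $\tfrac12\le r<1$ and $\eta>0$, and consider

$$
(1-rL)^d\xi_t=\eta w_t,\qquad y_t=\xi_t+v_t,
$$

where $w_t$ and $v_t$ are independent scalar Gaussian white noises of unit variance. With state $(\xi_t,\dots,\xi_{t-d+1})$, this is a stable system of the form (4). Its stationary spectral density is

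$$
S(\omega)=1+\eta^2|1-re^{i\omega}|^{-2d}.
$$

Conditional expectations in a Gaussian process are linear. The least stationary error of *any* predictor with context length $n$ is therefore

$$
M_r=\min_{\deg P\le n,\ P(0)=1}\ \frac1{2\pi}\int_{-\pi}^\pi|P(e^{i\omega})|^2S(\omega)\,d\omega. \tag{26}
$$

With the initialisation of Section II, the covariance of $(y_{t-n},\dots,y_t)$ converges to its nonsingular stationary value, so the least error at time $t$ tends to $M_r$.

Fix $\eta$, and take a sequence $r\to1$ along which $M_r$ tends to its lower limit. If that limit is finite, the minimisers in (26) are bounded because $S\ge1$, and a subsequence converges to some $P$ with $P(0)=1$. By Fatou's lemma, $|P(e^{i\omega})|^2|1-e^{i\omega}|^{-2d}$ is integrable, so $(1-z)^d$ divides $P$. For $n<d$ this is impossible, and hence $M_r\to\infty$. For $n\ge d$, (25) and $S\ge1$ give

$$
\liminf_{r\to1}M_r\ge R_d(n). \tag{27}
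$$

The Kalman error, on the other hand, is given by the Kolmogorov–Szegő formula $\log V=\frac1{2\pi}\int_{-\pi}^\pi\log S\,d\omega$ [15, §5.8]. Since $|1-re^{i\omega}|^2\ge\frac12|1-e^{i\omega}|^2$,

$$
0\le\log V\le\frac1{2\pi}\int_{-\pi}^\pi\log\Big(1+\frac{2^d\eta^2}{|1-e^{i\omega}|^{2d}}\Big)d\omega .
$$

The right side does not depend on $r$, and it tends to zero with $\eta$ by dominated convergence. Choosing $\eta$ small and then $r$ close to $1$, and recalling (24), we conclude that the worst-case error ratio is exactly $R_d(n)$ for $n\ge d$ and is infinite for $n<d$. This proves (2).

To obtain (3), write (1) as

$$
\log R_d(n)=\sum_{j=0}^{d-1}2\operatorname{artanh}\frac{2j+1}{2n+1}.
$$

The inequalities $x\le\operatorname{artanh}x\le x/\sqrt{1-x^2}$ for $0\le x<1$ give

$$
\frac{d^2}{n+\frac12}\le\log R_d(n)\le\frac{d^2}{\sqrt{(n+\frac12)^2-d^2}}. \tag{28}
$$

Put $\ell=\log(1+\varepsilon)$. By the left inequality, $R_d(n)\le1+\varepsilon$ requires $n+\frac12\ge d^2/\ell$. By the right inequality, it suffices that $n+\frac12\ge d^2/\ell+\ell/2$, a condition that also implies $n\ge d$. Therefore, for every $\varepsilon>0$,

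$$
\boxed{\,\Big\lceil\frac{d^2}{\ell}-\frac12\Big\rceil\le N(d,\varepsilon)\le\Big\lceil\frac{d^2}{\ell}-\frac12+\frac\ell2\Big\rceil,\,} \tag{29}
$$

which implies (3). For instance, to come within one per cent of the Kalman filter on every system with ten states, a context of $10\,050$ samples is necessary and sufficient.

### B. ARMA processes

Consider a stationary scalar Gaussian process $a(L)y_t=b(L)e_t$, where $a(0)=b(0)=1$, $\deg a\le k$ and $\deg b\le d$. Assume that $a$ has no zeros in the closed unit disc and that $b$ has none in the open disc, so that $e_t$ is the innovation. Zeros of $b$ on the circle are allowed.

For $n\ge k$, let $\deg q\le n-k$ and $q(0)=1$. Then $q(L)a(L)y_t=q(L)b(L)e_t$ is the error of a predictor with context length $n$. By (23), we can choose $q$ so that its variance, relative to that of $e_t$, is at most

$$
R_d(n-k+d). \tag{30}
$$

This too is the exact worst case. Take $b=(1-z)^d$ and $a=(1+rz)^k$ with unit innovation variance, and let $r\to1$. The spectral densities are at least $4^{-k}|b|^2$, so the optimal error filters remain bounded. Fatou's lemma forces any limiting filter to have the form $(1+z)^kq$, and bounds the limiting error below by $\|bq\|^2$. By (25), this is at least (30).

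The autoregressive order therefore adds only $k$ samples to the context length. The quadratic term comes entirely from the moving-average order.

### C. Sums of exponentials

Let $f(t)=\sum_{j=1}^dc_je^{\lambda_jt}$, with complex coefficients and $\operatorname{Re}\lambda_j\le0$. Apply (23) with $\beta_j=e^{\lambda_j/n}$. The resulting polynomial $P$ vanishes at each $1/\beta_j$, so $\sum_{k=0}^nP_kf(1-k/n)=0$. Since $P_0=1$, the Cauchy–Schwarz inequality gives

$$
|f(1)|^2\le\big(R_d(n)-1\big)\sum_{k=1}^n|f(1-k/n)|^2 .
$$

By (28), $n(R_d(n)-1)\to d^2$. Letting $n\to\infty$, we obtain

$$
|f(1)|^2\le d^2\int_0^1|f(t)|^2\,dt. \tag{31}
$$

If all the exponents are imaginary, $f$ is called a *$d$-sparse Fourier signal*. This class is closed under translation, dilation and time reversal, so (31) gives both

$$
x|f(x)|^2\le d^2\int_0^x|f|^2\qquad\text{and}\qquad(1-x)|f(x)|^2\le d^2\int_x^1|f|^2 .
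$$

Adding them shows that $|f(x)|^2\le d^2\int_0^1|f|^2$ for every $x\in[0,1]$.

For the reverse inequality, every polynomial of degree less than $d$ is a uniform limit of $d$-sparse signals on $[0,1]$: replace $t$ by $(e^{i\eta t}-1)/(i\eta)$ and let $\eta\to0$. With $\mathsf L_j$ the Legendre polynomials, $\sum_{j<d}(2j+1)\mathsf L_j(2t-1)$ has value $d^2$ at $t=1$ and squared norm $d^2$. Hence, over nonzero $d$-sparse Fourier signals,

$$
\sup_f\ \max_{0\le x\le1}\frac{|f(x)|^2}{\int_0^1|f(t)|^2\,dt}=d^2. \tag{32}
$$

The left side is the largest *leverage score* of the class. Such scores govern sampling bounds for interpolation without a frequency gap [16], active regression [17] and kernel approximation [18]. Chen, Kane, Price and Song [16] bounded it by $O(d^4\log^3d)$. The order $d^2$ follows from work of Kós [19] and Erdélyi [20]. The best earlier bounds known to us are Erdélyi's, $d^2$ from below and $\pi^2d^2/4$ from above, and (32) closes that gap.

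## V. Logarithmic loss

We now return to the loss used in [1]. If a linear predictor has error covariance $\Sigma$, the Gaussian forecast centred on it with covariance $\Sigma$ has expected logarithmic loss exceeding that of the Kalman filter by $\frac12\log\det(V^{-1}\Sigma)$. For a Gaussian process, the best forecast density given a window is of this form. With one output, Sections III and IV A therefore show that the worst-case excess loss is exactly

$$
\tfrac12\log R_d(n). \tag{33}
$$

With $p$ outputs, (24) bounds the excess by $p$ times (33). The factor $p$ can be replaced by an absolute constant when $n\ge d^2$, by applying the construction of Section II B to one output direction at a time.

Rescale the outputs so that $V=I$. Suppose that $Q(z)=\sum_{i=0}^nQ_iz^i$ is a $p\times p$ matrix polynomial satisfying

$$
Q_0=I,\qquad\sum_{i=0}^nQ_iCF^{n-i}=0. \tag{34}
$$

The real parts of the $Q_i$ also satisfy (34). As in (7), they define a predictor of context length $n$, and its error covariance obeys $\operatorname{tr}\Sigma\le\sum_i\|Q_i\|_{\mathrm F}^2$.

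To construct $Q$, let $k=\lfloor n/d\rfloor\ge1$ and take $\theta$ from (9). Choose a basis $\tau_1,\dots,\tau_d$ of $\mathbb C^d$ in which $F$ is upper triangular with diagonal entries $\beta_j$. Starting from $C_0=C$, let $\Pi_j$ be a rank-one orthogonal projection whose range contains $C_{j-1}\tau_j$, and define

$$
Q^{(j)}(z)=I-\Pi_j+\theta(\beta_jz)\Pi_j,\qquad C_j=\sum_{i=0}^kQ^{(j)}_iC_{j-1}F^{k-i}.
$$

If $C_{j-1}$ vanishes on the span of $\tau_1,\dots,\tau_{j-1}$, then so does $C_j$, because that span is invariant under $F$. Moreover,

$$
C_j\tau_j=\beta_j^k\,\theta(1)\,C_{j-1}\tau_j=0 .
$$

By induction $C_d=0$. For $Q=Q^{(d)}\cdots Q^{(1)}$, the sum in (34) equals $C_dF^{n-dk}$, so (34) holds.

On the unit circle, each factor $Q^{(j)}(z)$ has $p-1$ singular values equal to $1$ and one more that is at most $H_k$. All its exterior powers therefore have norm at most $H_k$. It follows that the product of those singular values $\sigma_i$ of $Q(z)$ that exceed $1$ is at most $H_k^d$, and so

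$$
\|Q(z)\|_{\mathrm F}^2-p\le\sum_{\sigma_i>1}(\sigma_i^2-1)\le\prod_{\sigma_i>1}\sigma_i^2-1\le H_k^{2d}-1 .
$$

Averaging over the circle gives $\log\det\Sigma\le\operatorname{tr}\Sigma-p\le H_k^{2d}-1$.

Since $-x^{-2}\log\cos x$ is increasing on $(0,\pi/4]$, (9) gives $H_k\le4^{1/(k+1)}\le4^{d/n}$. For a lower bound, we append independent white-noise outputs to the systems of Section IV A and use (28). Thus, for every $p$ and every $n\ge d$, the worst-case excess logarithmic loss $\Delta$ satisfies

$$
\frac{d^2}{2n+1}\le\Delta\le\frac12\big(16^{d^2/n}-1\big). \tag{35}
$$

The context length needed for excess loss $\varepsilon\le\frac12$ is therefore $\Theta(d^2/\varepsilon)$, with absolute constants.

## VI. Discussion and conclusions

The worst-case cost of a finite context in a linear dynamical system depends only on the order of the system, and for squared error it is given exactly by (1). Long forecast memory can make the Kalman filter depend on arbitrarily remote observations, but it cannot make them very useful. Once the last $n\gg d^2$ observations are known, all earlier ones together reduce the error by a fraction of at most about $d^2/n$. The worst case is approached by a nearly polynomial trend observed in white noise. Oscillating modes, unstable dynamics and additional outputs cannot increase the squared-error ratio beyond it.

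This is consistent with the result of [5] that the coefficient sequences of general Kalman filters cannot be approximated well by a low-dimensional subspace. The predictor (7) need not approximate those coefficients. It cancels the remote state exactly, at the price of a small admixture of recent innovations.

Our results concern the approximation error of windowed predictors. A learning algorithm also incurs estimation error, which we have not analysed. The lower bound applies to every fixed-window architecture, however expressive, while the upper bound is attained by a linear autoregression.

One constant remains undetermined. For logarithmic loss with several outputs, Section V places the coefficient of $d^2/n$, as $n/d^2\to\infty$, between $1/2$ and $\pi^2/8$. We conjecture that the scalar value (33) holds for every number of outputs. The averaging argument of Section III C relies on $b$ being scalar and does not establish this.
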